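# Linear Mixture Robust MDPs with Shared Weights: Three Computational Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear mixture distributionally robust MDPs, introduced by Liu and Xu, model a shift in dynamics as a change of mixture weights. Their uncertainty set lets the adversary use different weights at every state-action pair, although a target domain has one weight vector per stage. We show that this relaxation can forfeit almost all of the reward, and we determine the computational price of removing it. The price is governed by the total relative entropy $B$ available to the adversary, which is at most $\rho H$ for KL and $\chi^2$ balls of radius $\rho$ over horizon $H$. At accuracy $\epsilon$ and input size $N$, a policy can be evaluated in time $\exp(O(B^2/\epsilon^2))\,\mathrm{poly}(N,1/\epsilon)$. Under Gap-ETH, this exponent is optimal already for two modes. A near-optimal history-dependent policy can be found in time doubly exponential in $B$, and under Gap-ETH this is also necessary. Finding a near-optimal Markov policy takes polynomial time when $B\le\epsilon/106$, and is NP-hard when $B$ is a larger constant multiple of $\epsilon$.

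## 1 Introduction

A policy trained in one environment is often deployed in another with different transitions. Distributionally robust Markov decision processes (DRMDPs) prepare for this by maximizing the worst-case return over a set of kernels [2, 3]. As long as that set contains the target, a smaller set gives a better guarantee.

Liu and Xu [1] shrink the set using mixture structure. The source kernel at stage $h$ is a mixture $\langle\phi,\theta_h^0\rangle$ of $d$ known modes. The target is believed to be $\langle\phi,\theta_h\rangle$ for some $\theta_h$ within divergence $\rho$ of $\theta_h^0$. They show that the resulting set can be smaller than the standard $(s,a)$-rectangular and $d$-rectangular sets.

Their set is nevertheless a product over state-action pairs. This gives a Bellman equation, but it admits kernels that no single weight vector generates. The smallest set consistent with the modelling belief has one vector per stage, *shared* by all pairs. That set is not rectangular, and its parameter has dimension up to $(d-1)H$. We ask:

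> ***For which radii can the weights be shared without losing polynomial-time algorithms?***

The answer depends on the *information budget* $B$, a bound on the total relative entropy of the adversary's weights from a reference point. Returns are normalized to $[0,1]$, and $N$ is the input size. Our contributions are as follows.

- We show that sharing matters at constant budget. The policy that is optimal for the set of [1] can earn almost 0 in every target, while another policy earns almost 1 in every target.
- We give approximation schemes for evaluation and for planning with shared weights. For fixed $B$ and $\epsilon$, they are polynomial in the numbers of states, actions, modes and stages.
- We prove lower bounds that locate three different thresholds, shown in the table. The first two assume Gap-ETH.

| Task | Running time | Threshold for polynomial time |
|---|---|---|
| Evaluate a policy | $e^{O(B^2/\epsilon^2)}\,\mathrm{poly}(N,1/\epsilon)$ | $B\asymp\epsilon\sqrt{\log N}$ |
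| Find a history-dependent policy | $(2H)^{\exp(O((B+1)/\epsilon))}\,\mathrm{poly}(N)$ | $B\asymp\log\log N$, for fixed $\epsilon$ and $\log H\le\sqrt{\log N}$ |
| Find a Markov policy | $\mathrm{poly}(N,1/\epsilon)$ if $B\le\epsilon/106$ | $B\asymp\epsilon$ |

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\Delta^{d-1}$ is the simplex on $[d]$. Logarithms are natural. A tuple $\theta=(\theta_1,\dots,\theta_H)$ is identified with the product distribution on $[d]^H$, so $\mathrm{KL}(\theta\|\theta')=\sum_h\mathrm{KL}(\theta_h\|\theta'_h)$. The map $\mathrm{clip}_I$ projects a function pointwise onto an interval $I$.

## 2 Related works

Most algorithms for DRMDPs need some form of rectangularity [2–5]. This includes the mixture sets of [1] and of Li, Hu, Kuhn and Li [6], where weights are shared across actions but not across states. Schnitzer, Abate and Parker [7] study robust learning with shared parameters. For general sets, evaluation is strongly NP-hard [4], and finding an $\epsilon$-optimal policy is NP-hard even for finite sets of kernels [8]. Li, Kuhn and Sutter [9] give a Langevin method whose iteration bound is exponential in the parameter dimension. They also give an efficient method whose error depends on the degree of non-rectangularity. To our knowledge, no earlier method handles constant $\rho H$ to arbitrary fixed accuracy in polynomial time, even with two modes.

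The closest techniques concern dense constraint problems and free games [10–13]. We take from them the ideas of guessing samples of an optimal solution [10, 11] and of using a birthday effect for hardness [11]. Our objective has degree $H$, and the new point is that the exponent depends only on the information budget, however large the degree is. Our update is of Baum–Eagon type [14], and its analysis is a logarithmic form of the performance difference argument [15].

The planner uses belief grids [16], no-regret play in games [17], and simulation by bounded tests in the spirit of [18]. Its lower bound adapts the hidden-clause reduction of Papadimitriou and Tsitsiklis [19].

## 3 Linear mixture DRMDPs with shared weights

An instance has finite state and action sets, a horizon $H$, an initial state $s_1$, and transition kernels $\phi_1,\dots,\phi_d$ called modes. Rewards satisfy $r_h\ge0$ and $\sum_h\max_{s,a}r_h(s,a)\le1$. These data are given as rational tables.

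The adversary chooses $\theta\in\Theta=\prod_h\Theta_h$, where $\Theta_h\subseteq\Delta^{d-1}$. The kernel at stage $h$ is then $\sum_i\theta_h(i)\phi_i(\cdot|s,a)$. A policy may use the observed history and private randomness. It is *Markov* if its action distribution depends only on $(h,s)$. Let $V(\pi,\theta)$ be the expected return, and put
$$R(\pi)=\min_{\theta\in\Theta}V(\pi,\theta),\qquad R^\star=\max_\pi R(\pi).$$
Let $f_\pi(z)\in[0,1]$ be the expected return when mode $z_h$ is used at each stage $h$. Then
$$V(\pi,\theta)=\mathbb E_{z\sim\theta}f_\pi(z).\tag{1}$$

**Assumption 3.1 (Information budget).** Each $\Theta_h$ is closed and convex. We are given $\bar\theta\in\Theta$ and $B>0$ with $\mathrm{KL}(\theta\|\bar\theta)\le B$ for all $\theta\in\Theta$. Euclidean and KL projections onto $\Theta_h$ can be approximated by points of $\Theta_h$, in time polynomial in the input and the number of bits of precision.

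Modes with $\bar\theta_h(i)=0$ are dropped at stage $h$. Divergence balls meet the projection requirement by the ellipsoid method, and they have the following budgets.

**Lemma 3.2.** *Let $\Theta_h$ be the ball of radius $\rho$ around $\theta_h^0$. One can take $B=\rho H$ for KL, $B=H\log(1+\rho)$ for $\chi^2$, and $B=\rho H\log(ed)$ for total variation (TV).*

**Computational goals.** Let $N$ be the bit length of the instance. We study three tasks.

- *Evaluation:* approximate $R(\pi)$ within $\epsilon$.
- *Planning:* return a policy with $R(\pi)\ge R^\star-\epsilon$. The policy must be executable within the algorithm's time bound.
- *Markov planning:* return the table of a Markov policy within $\epsilon$ of the best Markov policy.

Algorithms may be randomized. The sets $\Theta_h$ are known, so more source data cannot circumvent our lower bounds.

### 3.1 Comparison with the rectangular linear mixture set

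In [1], the adversary chooses $\theta_{h,s,a}\in\Theta_h$ separately for each $(s,a)$. We call this the *rectangular relaxation*.

Our two-mode examples label the modes $\pm1$ and use
$$\Theta_h=I_\delta:=\{\text{distributions on }\{\pm1\}\text{ with mean in }[-\delta,\delta]\}.$$
This is a ball around the uniform distribution for all three divergences. Its radius is $\delta/2$ in TV, $\delta^2$ in $\chi^2$, and between $\delta^2/2$ and $\delta^2$ in KL. We take $B=H\delta^2$.

**Proposition 3.3.** *For every $t\ge2$ there is a two-mode instance with $B\le5t^2$ and the following property. Every optimal policy of the rectangular relaxation earns $2e^{-t^2/2}$ under every $\theta\in\Theta$, while some Markov policy earns at least $1-t^{-2}$ under every $\theta\in\Theta$.*

**Remark 3.4.** Rewards in [1] lie in $[0,1]$ at each stage, so our $\epsilon$ corresponds to an error of $\epsilon H$ there. Our examples pay only at the last stage. Spreading that payment over $H$ further stages converts them to the normalization of [1], at a cost of a factor 2 in $\epsilon$ and $B$.

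## 4 Algorithms and theoretical guarantees

Two of the lower bounds use the following standard hypothesis [20, 21].

**Assumption 4.1 (Gap-ETH).** There are constants $D,\gamma,\xi>0$ for which no randomized $O(2^{\xi n})$-time algorithm solves the following problem with probability $2/3$. Given a 3-CNF formula with $n$ variables and at most $Dn$ clauses, decide whether it is satisfiable or every assignment violates at least a $\gamma$ fraction of its clauses.

Below, $\epsilon\in(0,1]$, and $\epsilon_0>0$ is a sufficiently small absolute constant.

### 4.1 Policy evaluation

Let $f:[d]^H\to[0,1]$ and $F(\theta)=\mathbb E_{z\sim\theta}f(z)$. Suppose that for any $z$ we can draw a $[0,1]$-valued sample with mean $f(z)$. By (1), evaluation amounts to maximizing $F$ with $f=1-f_\pi$, and a sample is one rollout.

Write $F(z_{<h},i,\theta_{>h})$ for the mean of $f$ when the first $h$ coordinates are fixed to $(z_{<h},i)$ and the rest are drawn from $\theta$. Set $\eta=\epsilon/8$, $\kappa=\eta^2/(8H)$ and $m=\lceil B/\eta^2\rceil$. The update $\theta'=\mathsf{Step}(\theta,z)$ does the following for each $h$.

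1. For each $i$, estimate $F(z_{<h},i,\theta_{>h})$ by an average $\hat F_h(i)$ of $\lceil\kappa^{-2}\rceil$ fresh samples.
2. Define the distribution $p_h(i)\propto\theta_h(i)(1+\eta\hat F_h(i))$ and its projection $p_h^*=\arg\min_{u\in\Theta_h}\mathrm{KL}(u\|p_h)$.
3. Compute $\hat p_h\in\Theta_h$ with $|\hat p_h-p_h^*|\le\kappa\bar\theta_h$ entrywise, and set $\theta'_h=(1-\kappa)\hat p_h+\kappa\bar\theta_h$.

> **Algorithm 1.** Perform $\lceil4e^{128B^2/\epsilon^2}\log(2/\zeta)\rceil$ independent runs. Each run starts at $\theta^1=\bar\theta$ and, for $t<m$, draws $z^t\sim\bar\theta$ and sets $\theta^{t+1}=\mathsf{Step}(\theta^t,z^t)$. Estimate $F$ within $\epsilon/4$ at all iterates of all runs. Return the best iterate and its estimate.

**Theorem 4.2 (Evaluation).**

*(i) Under Assumption 3.1, with probability at least $1-\zeta$, Algorithm 1 returns an $\epsilon$-maximizer of $F$ over $\Theta$ and an $\epsilon$-accurate estimate of the maximum. Its time and sample count are $e^{O(B^2/\epsilon^2)}\,\mathrm{poly}(N,1/\epsilon,\log(1/\zeta))$.*

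*(ii) Assume Gap-ETH. For every $\alpha\ge1$ there is $C=O(\alpha)$ such that, for every fixed $\epsilon\le\epsilon_0$, evaluation cannot be done in time $O(N^\alpha)$ on instances with two modes, one action and $B\le C\epsilon\sqrt{\log N}$.*

Applying (ii) with $\alpha+1$ rules out time $\exp(c_\alpha B^2/\epsilon^2)N^\alpha$, for some $c_\alpha>0$ independent of $\epsilon$. Thus the powers of both $B$ and $\epsilon$ in (i) are optimal.

The square has a simple source. If the $z^t$ were drawn from the maximizer, then $O(B/\epsilon^2)$ steps would reach the global optimum within $\epsilon$. Drawing them from $\bar\theta$ instead costs relative entropy at most $B$ per step.

**Remark 4.3.** Part (i) also covers $k$-player free games. Take a mode to be a question-answer pair, and let $\Theta_h$ fix the question marginal of player $h$. Then $B$ is the logarithm of the number of answer tuples. For games of size $n$ this gives randomized time $n^{O(\epsilon^{-2}\log n)}$ for every $k$. The bounds in [11] are $n^{O(\epsilon^{-2}k^2\log n)}$ and $n^{\epsilon^{-O(1)}\log n}$.

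### 4.2 Planning with history-dependent policies

Equip functions of $z$ with the inner product $\langle f,g\rangle=\mathbb E_{\bar\theta}[fg]$. With $\eta=\epsilon/8$, put
$$\tau=\lceil e^{(B+1)/\eta}\rceil,\qquad T=\lceil2\tau/\eta\rceil^2,\qquad L_\theta(z)=\frac{\theta(z)}{\bar\theta(z)},\qquad\tilde L_\theta=\min\{L_\theta,\tau\}.$$
The algorithm maintains a tentative density $q_t$ for the adversary. Its inner loop compares $q_t$ with a mixture of $T$ admissible weight sequences, and the agent responds to that mixture. Functions of $z$ are stored through their recursions and are never tabulated.

> **Algorithm 2.** Set $q_1\equiv1$. For $t=1,\dots,T$:
> 1. Set $g_1\equiv0$. For $j=1,\dots,T$, use Algorithm 1 to find an $\eta$-maximizer $\theta^j$ of $\mathbb E_\theta g_j$, and set $g_{j+1}=\mathrm{clip}_{[-1,1]}\big(g_j+\frac{2}{\tau\sqrt T}(q_t-\tilde L_{\theta^j})\big)$.
> 2. Find an $\eta$-maximizer $\pi_t$ of $\frac1T\sum_jV(\pi,\theta^j)$ by Lemma B.2.
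> 3. Set $\ell_t=f_{\pi_t}+\frac1T\sum_{j\le T}g_j$ and $q_{t+1}=\mathrm{clip}_{[0,\tau]}\big(q_t-\frac{\tau}{2\sqrt T}\ell_t\big)$.
>
> Return the policy that draws $t$ uniformly from $[T]$ and follows $\pi_t$.

**Theorem 4.4 (Planning).**

*(i) Under Assumption 3.1, Algorithm 2 solves the planning problem with probability at least $1-\zeta$, in time $(2H)^{\exp(O((B+1)/\epsilon))}\,\mathrm{poly}(N,\log(1/\zeta))$.*

*(ii) Assume Gap-ETH. For every $\alpha\ge1$ there is $C$ such that planning to accuracy $\epsilon_0$ cannot be done in time $O(N^\alpha)$ on instances with $H\le C$ and $B\le C\log\log N$. In particular, time $(2H)^{\exp(o(B))}\,\mathrm{poly}(N)$ is impossible.*

For every constant $\rho H$ under KL or $\chi^2$, the loss in Proposition 3.3 can therefore be avoided in polynomial time.

### 4.3 Planning with Markov policies

Let $\bar P$ be the kernel with weights $\bar\theta$, and let $W_h$ be its ordinary optimal value function. Define
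$$\Delta_h^\theta U(s,a)=\sum_i(\theta_h(i)-\bar\theta_h(i))\sum_{s'}\phi_i(s'|s,a)U(s').$$
The *surrogate MDP* for $\theta$ has kernel $\bar P$ and rewards $r_h+\Delta_h^\theta W_{h+1}$. Its value $\tilde V(\pi,\theta)$ is affine in $\theta$ and linear in the occupancy measure of $\pi$ under $\bar P$.

> **Algorithm 3.** Compute a Markov policy $\pi'$ and $\theta^\circ\in\Theta$ with
> $$\max_\pi\tilde V(\pi,\theta^\circ)-\min_\theta\tilde V(\pi',\theta)\le B^2/(3H^2).$$
> In the surrogate MDP for $\theta^\circ$, call an action *bad* if its optimal Q-value is more than $B/H$ below the best one. Return the policy $\hat\pi$ obtained from $\pi'$ by moving all probability on bad actions to greedy actions.

**Theorem 4.5 (Markov planning).**

*(i) Under Assumption 3.1 with $B\le1/4$, Algorithm 3 runs in time $\mathrm{poly}(N,1/B)$ and satisfies $R(\hat\pi)\ge R^\star-106B$. Hence Markov planning takes time $\mathrm{poly}(N,1/\epsilon)$ when $B\le\epsilon/106$.*

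*(ii) There is an absolute constant $C$ such that, for every fixed $\epsilon\le\epsilon_0$, Markov planning is NP-hard with two modes, two actions, $H=4$ and $B\le C\epsilon$.*

By Pinsker's inequality, a policy that is optimal for $\bar\theta$ loses $O(\sqrt B)$. Theorem 4.5 improves this to $O(B)$ and shows that this order is optimal unless P = NP. At larger constant budgets, matching the best Markov policy is NP-hard if the output must be Markov, but takes polynomial time if the output may use memory.

## 5 Discussion and conclusion

The refinement of uncertainty sets begun in [1] can be carried all the way to shared weights when the information budget is bounded. As the budget grows, Markov planning becomes intractable first, then history-dependent planning, and finally evaluation.

Several questions about Theorem 4.4 remain open. We do not know whether $H$ can be removed from the base of the running time, or whether the dependence on $\epsilon$ is optimal. Its lower bound uses a growing number of modes, so planning with two modes might be faster. We have also not studied the sample complexity of the shared model when $\theta^0$ is unknown.

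## References

[1] Z. Liu, P. Xu. Linear mixture distributionally robust Markov decision processes. arXiv:2505.18044, 2025.

[2] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[3] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

[4] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

[5] V. Goyal, J. Grand-Clément. Robust Markov decision processes: beyond rectangularity. *Math. Oper. Res.*, 2023.

[6] M. Li, Y. Hu, D. Kuhn, Y. Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706, 2026.

[7] Y. Schnitzer, A. Abate, D. Parker. Robust parameter learning for uncertain MDPs. arXiv:2605.01339, 2026.

[8] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177, 2026.

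[9] M. Li, D. Kuhn, T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

[10] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.

[11] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[12] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.

[13] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[14] L. Baum, J. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. AMS*, 1967.

[15] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

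[16] W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.*, 1991.

[17] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.

[18] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[19] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[20] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[21] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[22] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

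[24] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[25] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

[26] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

## A Proofs for Section 3

In all constructions the state includes the stage index, so the modes need not depend on $h$. A transition described without reference to the mode is the same for all modes.

### A.1 Proof of Lemma 3.2

For KL and $\chi^2$, take $\bar\theta=\theta^0$ and use $\mathrm{KL}\le\log(1+\chi^2)$.

For TV, take $\bar\theta_h=(\theta_h^0+\rho\mathbf 1/d)/(1+\rho)$, which lies in the ball. Write $\theta_h=a+b$ with $a=\min\{\theta_h,\theta_h^0\}$, so that $b\ge0$ and $\|b\|_1\le\rho$. The log-sum inequality gives
$$\mathrm{KL}(\theta_h\|\bar\theta_h)\le\log(1+\rho)+\sum_ia_i\log\frac{a_i}{\theta_h^0(i)}+\sum_ib_i\log\frac{b_id}{\rho}\le\rho+\rho\log d.\qquad\square$$

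### A.2 Proof of Proposition 3.3

Let $n\ge4t^2$ be a power of two, and let $\sigma^1,\dots,\sigma^n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Put $\delta=2t/\sqrt n$ and $H=n+2$. Since $n\ge16$, we have $H\delta^2\le5t^2$.

The only decision is at stage 1. The *safe* action leads to final reward $2e^{-t^2/2}$. The *risky* action draws a uniform $j\in[n]$ and stores it in the state. Stage $v+1$ then adds $\sigma_v^jz_{v+1}$ to a counter, for $v\in[n]$. The final reward is 1 if the counter exceeds $-t\sqrt n$, and 0 otherwise.

For every mode sequence, orthogonality shows that the squared counter has mean $n$ over $j$. By Markov's inequality, the risky action earns at least $1-t^{-2}$ under every shared $\theta$.

The rectangular adversary sees $j$ and can give $z_{v+1}$ mean $-\delta\sigma_v^j$. The counter then has mean $-2t\sqrt n$, and Hoeffding's inequality bounds the return by $e^{-t^2/2}$. The relaxation therefore strictly prefers the safe action. $\square$

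## B Analysis of the algorithms

### B.1 Proof of Theorem 4.2(i)

**Lemma B.1.** *Let $u,\theta\in\Theta$, with $\theta$ strictly positive. If $z\sim u$ and $\theta'=\mathsf{Step}(\theta,z)$, then*
$$\mathrm{KL}(u\|\theta)-\mathbb E\,\mathrm{KL}(u\|\theta')\ge\eta\,(F(u)-F(\theta))-\eta^2.$$

*Proof.* Put $w_h(i)=1+\eta F(z_{<h},i,\theta_{>h})$ and $\hat w_h=1+\eta\hat F_h$. By the definition of $p_h$,
$$\mathrm{KL}(u_h\|\theta_h)-\mathrm{KL}(u_h\|p_h)=\sum_iu_h(i)\log\hat w_h(i)-\log\sum_i\theta_h(i)\hat w_h(i).\tag{2}$$
The logarithm is 1-Lipschitz on $[1,\infty)$, and $\mathbb E|\hat w_h(i)-w_h(i)|\le\eta\kappa$. Replacing $\hat w_h$ by $w_h$ therefore changes the expectation of (2) by at most $2\kappa$.

Let $M_h=1+\eta F(z_{\le h},\theta_{>h})$. Then $w_h(z_h)=M_h$ and $\sum_i\theta_h(i)w_h(i)=M_{h-1}$. The vector $w_h$ depends only on $z_{<h}$, and $z_h\sim u_h$ is independent of $z_{<h}$. After the replacement, the expectation of (2) is thus $\mathbb E\log M_h-\mathbb E\log M_{h-1}$. These terms telescope to
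$$\mathbb E_u\log(1+\eta f)-\log(1+\eta F(\theta))\ge\eta F(u)-\eta^2/2-\eta F(\theta).$$

Finally, $\theta_h'\ge(1-\kappa)p_h^*$ entrywise. With Lemma D.1(a), this gives $\mathrm{KL}(u_h\|\theta'_h)\le\mathrm{KL}(u_h\|p_h)+2\kappa$. The errors total $4H\kappa=\eta^2/2$. $\square$

Let $u$ maximize $F$ over $\Theta$. First consider a run in which the $z^t$ are drawn independently from $u$. All iterates are strictly positive and lie in $\Theta$. Summing Lemma B.1 over $m$ steps gives
$$\mathbb E\,\frac1m\sum_{t=1}^m(F(u)-F(\theta^t))\le\frac{B}{\eta m}+\eta\le\frac\epsilon4.$$
Every summand is nonnegative. By Markov's inequality, the event $E$ that some $t\le m$ has $F(\theta^t)\ge F(u)-\epsilon/2$ has probability at least $1/2$.

The event $E$ depends only on $z^1,\dots,z^{m-1}$ and the internal coins. The relative entropy of this experiment with respect to an actual run is at most $(m-1)B\le64B^2/\epsilon^2$. By Lemma D.1(b), an actual run satisfies $E$ with probability at least $\frac14e^{-128B^2/\epsilon^2}$. So some run satisfies $E$ with probability at least $1-\zeta/2$.

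If there are $J$ iterates in all, then $O(\epsilon^{-2}\log(4J/\zeta))$ samples for each make every final estimate $\epsilon/4$-accurate with probability $1-\zeta/2$. Both accuracy claims and the time bound follow. $\square$

### B.2 Proof of Theorem 4.4(i)

The first lemma is a version of the usual belief-grid method [16].

**Lemma B.2.** *Given $\theta^1,\dots,\theta^T$ of polynomial bit length, one can find an $\eta$-maximizer of $\frac1T\sum_jV(\pi,\theta^j)$ in time $(2H/\eta)^{O(T)}\mathrm{poly}(N)$. The policy has $(2H/\eta)^{O(T)}$ memory states.*

*Proof.* Let $P_h^j$ be the kernel of $\theta^j$. For a belief $b\in\Delta^{T-1}$, let $P_h^b=\sum_jb_jP_h^j$. Let $b'$ be the posterior after observing $(s,a,s')$, with $b'=b$ if that transition has probability zero. The Bayes-optimal value satisfies
$$Y_h(s,b)=\max_a\Big\{r_h(s,a)+\sum_{s'}P_h^b(s'|s,a)Y_{h+1}(s',b')\Big\}.$$
As a function of $b$, it is a maximum of linear functions with coefficients in $[0,1]$. It is therefore 1-Lipschitz in $\ell_1$.

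Use the grid of beliefs whose entries are multiples of $1/M$, where $M=T\lceil2H/\eta\rceil$. It contains the uniform belief and has $\binom{M+T-1}{T-1}=(2H/\eta)^{O(T)}$ points. Every $b$ has a rounding $[b]$ on the grid with $\|b-[b]\|_1\le\eta/(2H)$.

Starting from $v_{H+1}=0$, define for each grid point $b$ and action $a$ the vector with entries
$$v^a_j=r_h(s,a)+\sum_{s'}P_h^j(s'|s,a)\,v_{h+1,j}(s',[b']).$$
Choose the action maximizing $b\cdot v^a$, and call its vector $v_h(s,b)$. Consider the policy that takes these actions and updates its memory by $b\mapsto[b']$. Its value under $\theta^j$ is exactly $v_{h,j}\in[0,1]$.

Let $e_h$ be the maximum of $Y_h(s,b)-b\cdot v_h(s,b)$ over states and grid points. Bayes' rule gives
$$b\cdot v^a=r_h(s,a)+\sum_{s'}P_h^b(s'|s,a)\;b'\cdot v_{h+1}(s',[b']).$$
Using the Lipschitz bound once for $v_{h+1}$ and once for $Y_{h+1}$, we get $e_h\le e_{h+1}+\eta/H$. Hence $e_1\le\eta$. $\square$

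**Correctness.** Run each call of Algorithm 1 on $(1+g_j)/2$, with accuracy $\eta/2$ and failure probability $\zeta/T^2$. Suppose all calls succeed. Write $\|g\|_1=\mathbb E_{\bar\theta}|g|$.

The event $\{L_\theta>\tau\}$ has $\bar\theta$-probability at most $1/\tau$. By Lemma D.1(b), every $\theta\in\Theta$ satisfies
$$\|L_\theta-\tilde L_\theta\|_1\le\Pr_\theta(L_\theta>\tau)\le\frac{B+\log2}{\log\tau}\le\eta.\tag{3}$$

Fix a round $t$, and put $\bar g=\frac1T\sum_jg_j$ and $\mu=\frac1T\sum_jL_{\theta^j}$. Clipping is the orthogonal projection onto a box. So the inner loop is projected gradient ascent on a set of diameter 2, with gradients of norm at most $\tau$. By Lemma D.2, its average regret is at most $2\tau/\sqrt T\le\eta$. For every $\theta\in\Theta$,
$$\begin{aligned}\langle\bar g,q_t-L_\theta\rangle&\ge\frac1T\sum_j\langle g_j,q_t-\tilde L_{\theta^j}\rangle-2\eta\\&\ge\Big\|q_t-\frac1T\sum_j\tilde L_{\theta^j}\Big\|_1-3\eta\\&\ge\|q_t-\mu\|_1-4\eta.\end{aligned}$$
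The first line uses the choice of $\theta^j$ and (3). The second uses the regret bound against the best $[-1,1]$-valued function. The third uses (3) again.

An optimal robust policy earns at least $R^\star$ against each $\theta^j$, so $\langle f_{\pi_t},\mu\rangle\ge R^\star-\eta$. It follows that $\langle f_{\pi_t},q_t\rangle\ge R^\star-\eta-\|q_t-\mu\|_1$. Adding the two bounds cancels the distance term:
$$\langle\ell_t,q_t-L_\theta\rangle\ge R^\star-V(\pi_t,\theta)-5\eta.\tag{4}$$

The outer loop is projected gradient descent on a set of diameter $\tau$, and $|\ell_t|\le2$. Lemma D.2 with comparator $\tilde L_\theta$, followed by (3), gives $\frac1T\sum_t\langle\ell_t,q_t-L_\theta\rangle\le3\eta$. Averaging (4) now yields
$$\frac1T\sum_tV(\pi_t,\theta)\ge R^\star-8\eta=R^\star-\epsilon\qquad\text{for all }\theta\in\Theta.$$

**Running time.** To evaluate any $g_j$ at a point $z$, replay the recursions at that point. This takes $O(T^2)$ scalar updates, at most $T^2$ likelihood ratios, and at most $T$ values $f_{\pi_t}(z)$. Each $f_{\pi_t}(z)$ is computed exactly by a forward recursion over state-memory pairs. One evaluation therefore costs $(2H/\eta)^{O(T)}\mathrm{poly}(N)$.

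There are $T^2$ calls of Algorithm 1, and $e^{O(B^2/\eta^2)}\le2^{O(T)}$. Since $T=\exp(O((B+1)/\epsilon))$, the stated bound follows. $\square$

### B.3 Proof of Theorem 4.5(i)

Let $V_h^{\pi,\theta}$ and $\tilde V_h^{\pi,\theta}$ be the true and surrogate value functions of a Markov policy. By (1) and Pinsker's inequality,
$$|V_h^{\pi,\theta}-V_h^{\pi,\bar\theta}|\le\sqrt B.\tag{5}$$
Fix $\theta\in\Theta$, a Markov policy $\pi$, and any starting stage and state. Let $\bar{\mathbb E}$ denote expectation under $\pi$ and $\bar P$. For a sequence of functions $U=(U_h)$, define
$$\mathcal D(U)=\bar{\mathbb E}\sum_h|\Delta_h^\theta U_{h+1}(s_h,a_h)|,\qquad\lambda(U)=\bar{\mathbb E}\sum_h\big|U_h(s_h)-\bar{\mathbb E}[U_{h+1}(s_{h+1})\mid s_h]\big|.$$

**Lemma B.3.** *If $B\le1$, $|U_h|\le M$ and $U_{H+1}=0$, then $\mathcal D(U)\le\sqrt B\,(2M+\lambda(U))$.*

*Proof.* Let $t=\sqrt B/(2M)$ and $v_i=\sum_{s'}\phi_i(s'|s,a)U_{h+1}(s')$. Apply Lemma D.1(c) to $\pm t(v-\mathbb E_{\bar\theta_h}v)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
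$$|\Delta_h^\theta U_{h+1}(s,a)|\le\mathrm{KL}(\theta_h\|\bar\theta_h)/t+t\operatorname{Var}_{i\sim\bar\theta_h}(v_i).$$
By the law of total variance, the last variance averaged over $a$ is at most $\operatorname{Var}(U_{h+1}(s_{h+1})\mid s_h=s)$.

Put $m_h=\bar{\mathbb E}[U_{h+1}(s_{h+1})\mid s_h]$. Since $U_{H+1}=0$, the expected sum of these conditional variances satisfies
$$\bar{\mathbb E}\sum_h(U_{h+1}(s_{h+1})^2-m_h^2)\le\bar{\mathbb E}\sum_h(U_h(s_h)^2-m_h^2)\le2M\lambda(U).$$
Thus $\mathcal D(U)\le B/t+2tM\lambda(U)$, which is the claim. $\square$

For $U=W$, the differences in $\lambda(W)$ are nonnegative and telescope, so $\lambda(W)\le1$. From every starting point we therefore have
$$\mathcal D(W)\le3\sqrt B,\qquad|\tilde V_h^{\pi,\theta}-V_h^{\pi,\bar\theta}|\le3\sqrt B.\tag{6}$$
Call a Markov policy *near-greedy* if $W_h(s)-V_h^{\pi,\bar\theta}(s)\le7\sqrt B$ for all $h,s$.

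**Lemma B.4.** *If $B\le1/4$ and $\pi$ is near-greedy, then $|V(\pi,\theta)-\tilde V(\pi,\theta)|\le52B$ for all $\theta\in\Theta$.*

*Proof.* Let $U=V^{\pi,\theta}-W$, so that $|U|\le8\sqrt B$ by (5). Unrolling the Bellman equation of $V^{\pi,\theta}$ under $\bar P$ gives
$$V(\pi,\theta)=\bar{\mathbb E}\sum_h\big(r_h+\Delta_h^\theta V_{h+1}^{\pi,\theta}\big)(s_h,a_h).$$
Hence $|V(\pi,\theta)-\tilde V(\pi,\theta)|\le\mathcal D(U)$.

Put $G_h=W_h-r_h-\bar P_hW_{h+1}\ge0$. Since $\pi$ is near-greedy, $\bar{\mathbb E}\sum_hG_h\le7\sqrt B$. The Bellman equation also gives
$$U_h(s)-\bar{\mathbb E}[U_{h+1}(s_{h+1})\mid s_h=s]=\mathbb E_{a\sim\pi}\big[(\Delta_h^\theta W_{h+1}+\Delta_h^\theta U_{h+1}-G_h)(s,a)\big].$$
By (6), $\lambda(U)\le10\sqrt B+\mathcal D(U)$. Lemma B.3 then gives $\mathcal D(U)\le26B+\sqrt B\,\mathcal D(U)$, and $\sqrt B\le1/2$. $\square$

The pair $(\pi',\theta^\circ)$ is found in time $\mathrm{poly}(N,1/B)$ by the standard no-regret method [17]. Run projected gradient descent on $\theta$ against exact best responses in the surrogate MDP. Average the weights and the occupancy measures, and let $\pi'$ be a Markov policy with the averaged occupancy measure. The duality gap is at most the average regret.

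The policy $\pi'$ is $B^2/(3H^2)$-optimal in the surrogate MDP for $\theta^\circ$. So the probability that it ever takes a bad action is at most $B/(3H)$. Surrogate returns lie in an interval of length at most $3H$. Coupling $\pi'$ with $\hat\pi$ gives $|\tilde V(\hat\pi,\theta)-\tilde V(\pi',\theta)|\le B$ for all $\theta$.

Since $\hat\pi$ takes no bad action, it is $B$-optimal in that surrogate from every stage and state. Applying (6) to $\hat\pi$ and to an optimal policy for $\bar P$ shows that $\hat\pi$ is near-greedy.

Let $\pi^\circ$ be a Markov policy that is optimal from every state in the true MDP with weights $\theta^\circ$. By (5), it is also near-greedy. Lemma B.4 now gives
$$R^\star\le V(\pi^\circ,\theta^\circ)\le\tilde V(\pi^\circ,\theta^\circ)+52B\le\min_\theta\tilde V(\hat\pi,\theta)+54B\le R(\hat\pi)+106B.$$
For the last claim of the theorem, run the algorithm with the valid budget $\epsilon/106$. $\square$

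## C Proofs of the lower bounds

Let $D,\gamma,\xi$ serve both Assumption 4.1 and Lemma D.3, with $\gamma\le1$, and put $\epsilon_0=\gamma^{3/2}/80$. Section C.3 uses only the unconditional part of Lemma D.3. Below, $\delta$ need only lie in a range, so the radius can be chosen rational for any of the three divergences.

### C.1 Proof of Theorem 4.2(ii)

Take an instance $(G,c)$ from Lemma D.3, with vertex set $[n]$ and $n$ large. Let $k=\lceil\max\{8\alpha/\xi,16D/\gamma\}\rceil$, and let $\ell$ be the largest odd integer not exceeding $n/k$.

Greedy edge colouring splits the edges into at most $2D$ matchings. Cut these into matchings $M_1,\dots,M_J$ of size exactly $\ell$, discarding fewer than $2D\ell$ edges. Since $G$ has at least $n/2$ edges, the discarded fraction is at most $\gamma/4$. The remaining graph $G'$ satisfies $|\mathrm{cut}(G')-\mathrm{cut}(G)|\le\gamma/4$.

**Construction.** Let $H=n+2$ and $\Theta_h=I_\delta$, where
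$$\beta:=\delta^2\sqrt\ell\in[20\epsilon/\gamma,\,40\epsilon/\gamma].$$
Then $\beta^2\le\gamma/4$. Stage 1 draws a uniform $j\in[J]$ and stores it. Let $y_v\in\{\pm1\}$ be the mode at stage $v+1$. The state records $y_v$ if $M_j$ covers $v$. The final reward is
$$\tfrac12+\tfrac12\,\mathrm{Maj}\big((y_uy_v)_{uv\in M_j}\big),$$
where $\mathrm{Maj}$ is the $\pm1$-valued majority.

There are between $4^\ell$ and $4^\ell\mathrm{poly}(n)$ states, so $4^\ell\le N\le16^\ell\mathrm{poly}(n)$. The budget is
$$B=(n+2)\beta/\sqrt\ell\le2k\beta\sqrt\ell\le(80k/\gamma)\,\epsilon\sqrt{\log N}.$$

**The robust value.** Write $\mathbb Ey_v=\delta x_v$ with $x\in[-1,1]^n$. Within a matching, the products $y_uy_v$ are independent with means $\delta^2x_ux_v$. The expected majority is therefore its multilinear extension at these means.

Majority is odd, so its Fourier coefficients of even degree vanish. Each coefficient of degree one equals
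$$a_\ell=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{2\sqrt\ell}.$$
By Parseval and Cauchy–Schwarz, the terms of degree at least three contribute at most
$$\Big(\sum_{i\ge3}\binom\ell i\delta^{4i}\Big)^{1/2}\le\Big(\sum_{i\ge3}\frac{\beta^{2i}}{i!}\Big)^{1/2}\le\frac{\beta^3}2$$
in absolute value. The average of $x_ux_v$ over the edges of $G'$ is multilinear, so its minimum over $[-1,1]^n$ is $1-2\,\mathrm{cut}(G')$. For the unique policy $\pi$, we obtain
$$\Big|R(\pi)-\frac12-\frac{a_\ell\sqrt\ell\,\beta}{2}\big(1-2\,\mathrm{cut}(G')\big)\Big|\le\frac{\beta^3}4.$$

In the two cases of Lemma D.3, $\mathrm{cut}(G')$ is at least $c-\gamma/4$ or at most $c-3\gamma/4$. The corresponding ranges of $R(\pi)$ are separated by at least
$$\beta\gamma/4-\beta^3/2\ge\beta\gamma/8>2\epsilon.$$
An $O(N^\alpha)$-time evaluation algorithm would thus decide the instance in time $2^{4\alpha\ell}\mathrm{poly}(n)\le2^{\xi n/2}\mathrm{poly}(n)$. This contradicts Lemma D.3. $\square$

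### C.2 Proof of Theorem 4.4(ii)

Take a formula from Assumption 4.1, and split its variables into $k=\lceil2\alpha/\xi\rceil$ blocks of size at most $\lceil n/k\rceil$.

**Construction.** The modes are the $d\le Dn$ clauses, and $\Theta_h=\Delta^{d-1}$. This is a ball around the uniform weights for each of the three divergences. The actions are the strings in $\{0,1\}^{\lceil n/k\rceil}$, and $H=k+2$. Stage 1 chooses one of two branches with a fair coin. Each branch keeps a flag that is initially down and stays up once raised.

- In the *clause branch*, the action at stage $j+1$ is read as an assignment to block $j$. The flag is raised if this assignment satisfies a literal of clause $z_{j+1}$. The state records only the branch, stage and flag.
- In the *audit branch*, the state also records $z_2$. The flag is raised if any of $z_3,\dots,z_{k+1}$ differs from $z_2$.

The final reward is 1 if the flag is up, and 0 otherwise. We have $2^{n/k}\le N\le2^{n/k}\mathrm{poly}(n)$. For large $n$, the budget is $B=H\log d\le C\log\log N$, with $C$ depending only on $\alpha$.

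**Satisfiable formulas.** Play a fixed satisfying assignment. If $z_2=\dots=z_{k+1}$, the clause branch pays. Otherwise the audit branch pays. So $f_\pi\ge1/2$ everywhere, and $R^\star\ge1/2$.

**Formulas far from satisfiable.** Draw one uniform clause and use it as the mode at every stage. The audit branch pays nothing. In the clause branch, a deterministic policy has only one history along which the flag stays down. Its actions on that history form one assignment, and the branch pays exactly when this assignment satisfies the drawn clause. A randomized policy is a mixture of deterministic ones, so every policy has mean return at most $(1-\gamma)/2$.

Now run the returned policy $O(\gamma^{-2})$ times against this random adversary. In the satisfiable case, a successful planner gives mean return at least $1/2-\epsilon_0\ge1/2-\gamma/4$. In the other case the mean is always at most $1/2-\gamma/2$. A constant number of repetitions therefore decides the formula in time $2^{\xi n/2}\mathrm{poly}(n)$, contradicting Gap-ETH.

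On these instances $(2H)^{\exp(o(B))}=N^{o(1)}$, which gives the last claim. $\square$

### C.3 Proof of Theorem 4.5(ii)

Take $(G,c)$ from Lemma D.3, and replace $G$ by two disjoint copies of itself. This leaves $\mathrm{cut}(G)$ unchanged. Orient the edges arbitrarily. The actions are $\pm1$, and $\Theta_h=I_\delta$ with $\delta^2\in[5\epsilon/\gamma,10\epsilon/\gamma]$. With $H=4$, we have $B\le40\epsilon/\gamma$.

Stage 1 chooses one of two branches with a fair coin.

- The first branch moves to a uniform edge $e=(u,v)$. At stage 2, action $a$ leads to vertex $u$ if $az_2=1$, and to $v$ otherwise. The edge is then forgotten. At stage 3, action $a'$ leads to final reward $(1+a'z_3)/2$.
- The second branch records $z_2,z_3$ and gives final reward $(1-cz_2z_3)/2$.

A Markov policy is described by its mean actions $a_e,y_v\in[-1,1]$ at edges and vertices. Put
$$Y=\mathbb E_e\frac{y_u+y_v}2,\qquad Q=\mathbb E_e\,a_e\frac{y_u-y_v}2.$$
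If $z_2,z_3$ have means $x_2,x_3$, the return is $\frac12+\frac14\big(x_3Y+x_2x_3(Q-c)\big)$. Hence
$$R(\pi)=\tfrac12-\tfrac14\big(\delta|Y|+\delta^2|Q-c|\big).$$
By convexity, every policy satisfies $Q\le\mathbb E_e|y_u-y_v|/2\le\mathrm{cut}(G)$.

Suppose $\mathrm{cut}(G)\ge c$. Let $y$ be a maximum cut on one copy and its negation on the other, and set $a_e=c(y_u-y_v)/(2\,\mathrm{cut}(G))$. Then $Y=0$, $Q=c$ and $R(\pi)=1/2$. Every $\epsilon$-optimal Markov policy therefore has $Q\ge c-4\epsilon/\delta^2>c-\gamma$.

If instead $\mathrm{cut}(G)\le c-\gamma$, no policy has such a value of $Q$. Computing $Q$ for the returned policy thus decides an NP-hard problem. $\square$

## D Auxiliary lemmas

**Lemma D.1 (Standard entropy inequalities).** *The following hold for distributions on a finite set.*

*(a) [22] If $p$ is strictly positive and $p^*$ minimizes $\mathrm{KL}(\cdot\|p)$ over a closed convex set containing $u$, then $\mathrm{KL}(u\|p^*)\le\mathrm{KL}(u\|p)$.*

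*(b) (Data processing.) For every event $E$, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.*

*(c) (Donsker–Varadhan.) For every function $g$, $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.*

**Lemma D.2 (Online gradient descent [23]).** *Let $\mathcal K$ be a closed convex set of diameter at most $A$ in a Euclidean space, and let $\|\ell_t\|\le G$. Start at $x_1\in\mathcal K$, and let $x_{t+1}$ be the projection of $x_t-\frac{A}{G\sqrt T}\ell_t$ onto $\mathcal K$. Then $\frac1T\sum_{t\le T}\langle\ell_t,x_t-x\rangle\le AG/\sqrt T$ for every $x\in\mathcal K$.*

Let $\mathrm{cut}(G)$ be the largest fraction of the edges of $G$ that cross a cut. The next lemma follows from the standard linear-size, gap-preserving reductions from Max-3SAT to bounded-degree Max-Cut [24, 25], applied to the PCP theorem [26] and to Gap-ETH respectively.

**Lemma D.3 (Gap Max-Cut).** *There are constants $D,\gamma>0$ for which the following problem is NP-hard. Given $c\in(0,1]$ and an $n$-vertex graph $G$ with all degrees in $[1,D]$, decide whether $\mathrm{cut}(G)\ge c$ or $\mathrm{cut}(G)\le c-\gamma$. Under Gap-ETH, the constants can be chosen so that the problem also has no randomized $O(2^{\xi n})$-time algorithm, for some $\xi>0$.*
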